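# On a Short Route to Regret Bounds for Bayesian Model Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the regret bounds of *On Sequential Regret Bounds for Bayesian Model Averaging*, which assume only an upper bound on the Hessian of the log-loss. The general bound says that the regret is at most that of a model with one Gaussian observation. We prove it by noting that the ratio of the two likelihoods is smallest at the comparison point. For a Gaussian prior, possibly singular, the sharpened bound then follows by computing one residual variance in two ways. This replaces the matrix identity, the Schur complement argument and the Woodbury formula of the original proof. Both theorems are obtained at full strength, including their equality cases, with no auxiliary lemmas.

## 1. Bayesian Model Averaging

A forecaster who announces a density $p_t$ for tomorrow's river level, and then observes the level $y_t$, can be charged the log-loss $-\log p_t(y_t)$. In *Bayesian model averaging* (BMA), the forecaster fixes a model $\{p(\cdot\mid\theta):\theta\in\Theta\}$ and a prior $\pi$, and always announces the posterior predictive density.

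Write $\ell(\theta)=\sum_{t=1}^n\log p(y_t\mid\theta)$. The predictive densities multiply to the marginal likelihood, so the total loss of BMA is $-\log\mathbb E_\pi e^{\ell(\theta)}$. A rival who uses one parameter $\theta_0$ throughout, perhaps chosen in hindsight, loses $-\ell(\theta_0)$. The difference is the *regret*

$$r(\pi,\theta_0)=\ell(\theta_0)-\log\mathbb E_{\theta\sim\pi}e^{\ell(\theta)}.\tag{1}$$

We take (1) as a definition, whether or not $\ell$ comes from data. If the expectation is infinite, the regret is $-\infty$.

## 2. Overview

Our source is (Anonymous, n.d.), which we call [SRB]. Its main result is its Theorem 1, a bound for arbitrary priors. Its improvements on (Kakade & Ng, 2004; Seeger et al., 2008) come from its Theorem 7, the form of that bound for Gaussian priors. We prove these two theorems in Sections 3 and 4, and recover the two applications in Sections 5 and 6. The statements are all due to [SRB], and our contribution is in the proofs.

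The usual route to such bounds is variational: one introduces an auxiliary distribution, expands $\ell$ to second order, and controls a Kullback–Leibler divergence. This is the method of (Kakade & Ng, 2004; Kakade et al., 2005; Seeger et al., 2008), and it remains in use (Di Gennaro et al., 2026). The simplest earlier proof of the general bound that we know is the Laplace approximation proof in [SRB]. That proof is already short, and our saving over it is modest. The larger saving is in the Gaussian case. We compare the arguments after each proof.

## 3. The General Regret Bound

We write $A\preceq B$ when $B-A$ is positive semidefinite, and $\mathcal N(\cdot\mid\mu,\Sigma)$ for a Gaussian density. In the expression $2\pi$, the letter denotes the usual constant. Given $\theta_0$ and $J\succ0$, put

$$s=\nabla\ell(\theta_0),\qquad \hat\theta=\theta_0+J^{-1}s,\qquad q(\theta)=\mathcal N(\theta\mid\hat\theta,J^{-1}).$$

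**Theorem 1** ([SRB], Theorem 1). *Let $\Theta\subset\mathbf R^d$ be open, and either convex or star-convex about the point $\theta_0\in\Theta$. Let $\ell$ be twice differentiable with $-\nabla^2\ell\preceq J$ on $\Theta$, where $J\succ0$. Every probability distribution $\pi$ on $\Theta$ satisfies*

$$r(\pi,\theta_0)\le-\frac12s^TJ^{-1}s+\frac d2\log\frac1{2\pi}+\frac12\log\det J-\log\mathbb E_\pi\mathcal N(\theta\mid\hat\theta,J^{-1}).\tag{2}$$

*Equality holds if $-\nabla^2\ell\equiv J$. In particular, for $\ell(\theta)=-\frac12(y-\theta)^T\Sigma^{-1}(y-\theta)+c$ with $\Sigma\succ0$,*

$$\begin{aligned}r(\pi,\theta_0)={}&-\frac12(y-\theta_0)^T\Sigma^{-1}(y-\theta_0)+\frac d2\log\frac1{2\pi}\\&+\frac12\log\det\Sigma^{-1}-\log\mathbb E_\pi\mathcal N(\theta\mid y,\Sigma).\end{aligned}\tag{3}$$

The first three terms on the right of (2) add up to $\log q(\theta_0)$. So (2) reads

$$r(\pi,\theta_0)\le\log q(\theta_0)-\log\mathbb E_\pi q.\tag{4}$$

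The right side is itself a regret, namely that for a single observation $\hat\theta$ in the model $\mathcal N(\theta,J^{-1})$.

### 3.1. Proof by Likelihood Ratio

The function $h=\ell-\log q$ satisfies

$$\nabla h(\theta_0)=s+J(\theta_0-\hat\theta)=0,\qquad\nabla^2h=\nabla^2\ell+J\succeq0.$$

Along any segment leaving $\theta_0$, the slope of $h$ therefore starts at zero and never decreases. So $h\ge h(\theta_0)$ on $\Theta$, and

$$r(\pi,\theta_0)=\log q(\theta_0)-\log\mathbb E_\pi\big[q\,e^{h-h(\theta_0)}\big]\le\log q(\theta_0)-\log\mathbb E_\pi q.$$

If $-\nabla^2\ell\equiv J$, the slope stays zero, so $h$ is constant and equality holds. In (3) we have $J=\Sigma^{-1}$, $s=\Sigma^{-1}(y-\theta_0)$ and $\hat\theta=y$. □

### Discussion

The Laplace proof in [SRB] expands $\ell$ with a Taylor remainder, bounds the remainder, completes a square, integrates, and restores a normalizing constant. Dividing by $q$ at the outset leaves only a check of two derivatives and the integration.

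Both proofs rest on the same pointwise inequality, and no proof can avoid implying it. Indeed, when $\pi$ is the point mass at $\theta$, the bound (4) is exactly $h(\theta)\ge h(\theta_0)$. This inequality is the classical quadratic minorization used by (Böhning & Lindsay, 1988). Deriving it from the convexity of a difference is standard in optimization; see (Bauschke et al., 2017). Integrating a Gaussian-shaped minorant against a prior appears in (Jaakkola & Jordan, 2000).

The centre $\hat\theta$ matters. Theorem 6 of [SRB] asserts a variant with the Gaussian centred at $\theta_0$ and no score term, and that variant is false. Take $d=1$, $J=1$, $\theta_0=0$, $\ell(\theta)=-\theta-\theta^2/2$, and $\pi$ the point mass at $1$. The regret is $3/2$, while the asserted bound is $1/2$. None of the results here depends on that variant.

## 4. With a Gaussian Prior

For $\Sigma_0\succeq0$, define

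$$C=\Sigma_0+J^{-1}\succ0,\qquad M=\Sigma_0-\Sigma_0C^{-1}\Sigma_0.$$

A *generalized inverse* of $\Sigma_0$ is any matrix $\Sigma_0^-$ with $\Sigma_0\Sigma_0^-\Sigma_0=\Sigma_0$.

**Theorem 2** ([SRB], Theorem 7). *In the setting of Theorem 1, let $\pi=\mathcal N(0,\Sigma_0)$ with $\Sigma_0\succeq0$. Then*

$$r(\pi,\theta_0)\le\frac12\log\det(I+J\Sigma_0)-\frac12s^TJ^{-1}s+\frac12\hat\theta^TC^{-1}\hat\theta.\tag{5}$$

*When $\theta_0=\Sigma_0\alpha$, the right side of (5) equals*

$$\frac12\log\det(I+J\Sigma_0)+\frac12\alpha^T\Sigma_0\alpha-\frac12(s-\alpha)^TM(s-\alpha),\tag{6}$$

*and, for every generalized inverse, it also equals*

$$\frac12\log\det(I+J\Sigma_0)+\frac12\theta_0^T\Sigma_0^-\theta_0-\frac12(s-\Sigma_0^-\theta_0)^TM(s-\Sigma_0^-\theta_0).\tag{7}$$

*The matrix $M$ is positive semidefinite, and equals $(J+\Sigma_0^{-1})^{-1}$ when $\Sigma_0\succ0$. Equality holds in (5) if $-\nabla^2\ell\equiv J$. This covers the quadratic in (3), with $J=\Sigma^{-1}$ and $s=\Sigma^{-1}(y-\theta_0)$.*

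### 4.1. Proof by Residual Variance

Let $U\sim\mathcal N(0,\Sigma_0)$ and $Z\sim\mathcal N(0,J^{-1})$ be independent, and let $Y=U+Z\sim\mathcal N(0,C)$. Conditioning on $U$ shows that $\mathbb E_\pi q=\mathbb E\,\mathcal N(\hat\theta\mid U,J^{-1})$ is the continuous density of $Y$ at $\hat\theta$, which is $\mathcal N(\hat\theta\mid0,C)$. Since $JC=I+J\Sigma_0$, the bound (4) is exactly (5), with the same equality case.

Now let $V$ be a scalar linear function of $(U,Z)$, and put $b=\operatorname{Cov}(Y,V)$. Its residual variance after regression on $Y$ is

$$R(V):=\min_w\operatorname{Var}(V-w^TY)=\min_w\big(\operatorname{Var}V-2w^Tb+w^TCw\big)=\operatorname{Var}V-b^TC^{-1}b.$$

For $V=v^TU$ we have $b=\Sigma_0v$, so $R(v^TU)=v^TMv$. As this is a variance, $M\succeq0$.

Suppose that $\theta_0=\Sigma_0\alpha$, and take $V=\alpha^TU+s^TZ$, for which $b=\Sigma_0\alpha+J^{-1}s=\hat\theta$. This $V$ differs from $(\alpha-s)^TU$ by $s^TY$, so the two have the same residual variance:

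$$\alpha^T\Sigma_0\alpha+s^TJ^{-1}s-\hat\theta^TC^{-1}\hat\theta=(s-\alpha)^TM(s-\alpha).\tag{8}$$

This turns (5) into (6). The vector $\Sigma_0^-\theta_0$ is another solution of $\Sigma_0\alpha=\theta_0$, and every solution has $\alpha^T\Sigma_0\alpha=\theta_0^T\alpha$. Hence (7) is a case of (6).

Finally, $M=\Sigma_0C^{-1}(C-\Sigma_0)=\Sigma_0(JC)^{-1}$. When $\Sigma_0\succ0$, its inverse is $(I+J\Sigma_0)\Sigma_0^{-1}=J+\Sigma_0^{-1}$. □

### Discussion

The first paragraph of the proof is the usual convolution argument, which [SRB] also uses. The difference lies in (8) and the properties of $M$, which form Lemma 9 of [SRB] and occupy its appendix. There, both sides are expanded and their coefficients matched, using the identity

$$A-A(A+B)^{-1}A=B-B(A+B)^{-1}B.$$

Positivity is then proved separately, from the Schur complement in a $2d\times2d$ block matrix, and the formula for $M$ comes from the Woodbury identity. Our proof uses none of these steps. Both sides of (8) are the same variance, which gives the identity and its sign together.

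Proving a deterministic identity by computing one quantity in a Gaussian model in several ways is an established idea. It is used for kernel ridge regression in (Zhdanov & Kalnishkan, 2013), where the quantity is a likelihood and the method is traced to (Kakade et al., 2005). For quadratic $\ell$ and $\Sigma_0\succ0$, one can also read (7) from the ratio of the posterior and prior densities, as in the linear regression example of (Kirschner et al., 2025). That route takes the Gaussian posterior formula as input and needs a further step for singular priors. The residual variance needs neither.

## 5. Gaussian Process Regression

**Theorem 3** ([SRB], Theorem 10). *Let $\pi$ be a centred Gaussian process on $\mathcal X$ with covariance function $k$ and reproducing kernel Hilbert space $\mathcal H$. Fix $x_1,\dots,x_n\in\mathcal X$ and $c>0$. Let $\ell(f)=\sum_tg_t(f(x_t))$, where $-g_t''\le c$ on $\{f(x):f\in\mathcal H,\ x\in\mathcal X\}$. For $f\in\mathcal H$, put*

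$$K=(k(x_i,x_j))_{i,j},\qquad\boldsymbol f=(f(x_t))_t,\qquad s=(g_t'(f(x_t)))_t.$$

*Then, for every generalized inverse $K^-$,*

$$r(\pi,f)\le\frac12\|f\|_{\mathcal H}^2+\frac12\log\det(I+cK)-\frac12(s-K^-\boldsymbol f)^TM(s-K^-\boldsymbol f),$$

*where $M=K-K(K+c^{-1}I)^{-1}K\succeq0$. For $K\succ0$ this matrix is $(cI+K^{-1})^{-1}$.*

*Proof.* If $k\equiv0$, both sides vanish. Otherwise the functions in $\mathcal H$ take all real values, so $-g_t''\le c$ on $\mathbf R$.

We make the standard reduction, as in [SRB]. Let $\sum_i\alpha_ik(x_i,\cdot)$ be the projection of $f$ onto the span of the functions $k(x_i,\cdot)$. By the reproducing property it agrees with $f$ at each $x_t$. Thus $\boldsymbol f=K\alpha$ and $\boldsymbol f^TK^-\boldsymbol f=\alpha^TK\alpha\le\|f\|_{\mathcal H}^2$. The function $\ell$ depends only on the values at $x_1,\dots,x_n$, whose prior law is $\mathcal N(0,K)$. Apply (7) with $\Sigma_0=K$, $J=cI$ and $\theta_0=\boldsymbol f$. □

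## 6. Generalized Linear Models

**Theorem 4** ([SRB], Theorem 11). *Let $\ell(\theta)=\sum_tg_t(\theta^Tx_t)$, where $-g_t''\le c$ on $\mathbf R$ for some $c\ge0$, and let $X$ have rows $x_t^T$. For $\pi=\mathcal N(0,\Sigma_0)$ with $\Sigma_0\succ0$, and any $\theta_0\in\mathbf R^d$,*

$$\begin{aligned}r(\pi,\theta_0)\le{}&\frac12\log\det(I+cX^TX\Sigma_0)+\frac12\theta_0^T\Sigma_0^{-1}\theta_0\\&-\frac12(s-\Sigma_0^{-1}\theta_0)^T(cX^TX+\Sigma_0^{-1})^{-1}(s-\Sigma_0^{-1}\theta_0).\end{aligned}$$

*Proof.* We again follow [SRB]. Since $-\nabla^2\ell=-\sum_tg_t''(\theta^Tx_t)\,x_tx_t^T\preceq cX^TX$, we may use (7) with $J=cX^TX+\varepsilon I$ and $M=(J+\Sigma_0^{-1})^{-1}$. Let $\varepsilon\downarrow0$. □

## 7. Conclusions

Under a Hessian bound, the regret of BMA is at most its regret on one Gaussian observation, because the ratio of the two likelihoods is minimized at the comparison point. With a Gaussian prior, the negative term that improves on the earlier bounds is minus one half of a residual variance in that one-observation model. These two observations prove the general and Gaussian-prior theorems of [SRB] without variational arguments or auxiliary matrix lemmas.

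## References

Anonymous. On sequential regret bounds for Bayesian model averaging. Manuscript submitted to ICML, n.d. Cited as [SRB].

Bauschke, H. H., Bolte, J., and Teboulle, M. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. *Mathematics of Operations Research*, 42(2):330–348, 2017.

Böhning, D. and Lindsay, B. G. Monotonicity of quadratic-approximation algorithms. *Annals of the Institute of Statistical Mathematics*, 40(4):641–663, 1988.

Di Gennaro, F., Chakraborty, S., and Zhivotovskiy, N. Efficient logistic regression with mixture of sigmoids. arXiv:2604.02920, 2026.

Jaakkola, T. S. and Jordan, M. I. Bayesian parameter estimation via variational methods. *Statistics and Computing*, 10:25–37, 2000.

Kakade, S. M. and Ng, A. Y. Online bounds for Bayesian algorithms. In *NIPS*, 2004.

Kakade, S. M., Seeger, M. W., and Foster, D. P. Worst-case bounds for Gaussian process models. In *NIPS*, 2005.

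Kirschner, J., Krause, A., Meziu, M., and Mutný, M. Confidence estimation via sequential likelihood mixing. arXiv:2502.14689, 2025.

Seeger, M. W., Kakade, S. M., and Foster, D. P. Information consistency of nonparametric Gaussian process methods. *IEEE Transactions on Information Theory*, 54(5):2376–2382, 2008.

Zhdanov, F. and Kalnishkan, Y. An identity for kernel ridge regression. *Theoretical Computer Science*, 473:157–178, 2013. arXiv:1112.1390.
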